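\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DP}{\Delta^{\mathrm P}_n}

\title{\textbf{Interpolated Quantiles Against the Sample Mean:\\ A Sharp Guarantee for Every Non-Gaussian Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated quantile estimators minimise the loss $|u|+zu+\frac h2u^2$. This paper asks for which distributions some member of the family has smaller variance than the sample mean, and how large the gain must be.

A gain exists for every non-Gaussian law with finite positive variance and every sample size $n\ge3$. If the standardised law is at Cram\'er distance $d$ from the normal family, the best relative gain is at least
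\[
c\,\min\bigl\{d^2,\ e^{-C/(nd^2)}\bigr\},
\]
with absolute constants. No density and no further moment is assumed.

Up to the constants, this guarantee cannot be improved even by allowing all translation-equivariant estimators. As a consequence we obtain the exact order of stability, jointly in the sample size and the error, of the Kagan--Linnik--Rao characterisation of the normal law.
\end{abstract}

\section{Introduction}

The idea of improving the sample mean with an order statistic goes back to Laplace, who combined it with the median and found that nothing is gained under Gaussian errors \citep{Stigler}. \citet{KLR} proved a general converse: from three observations on, every non-Gaussian law admits an equivariant estimator better than the mean. Their improvement is the Pitman estimator, which is built from the whole distribution. We show that an explicit family with two parameters is enough.

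Let $Y_1,\dots,Y_n$ be independent copies of a variable $Y$ with distribution function $F$ and finite positive variance. Write $\bar Y$ for their mean and $\hat F$ for their empirical distribution function.

\paragraph{The interpolated family.}
\citet{MDE} study the estimators
\[
\hat q(z,h)=\arg\min_{q\in\R}\frac1n\sum_{i=1}^n\Bigl[\,|q-Y_i|+z(q-Y_i)+\frac h2(q-Y_i)^2\Bigr],
\]
which run from sample quantiles ($h=0$) to the sample mean ($h\to\infty$). They find that the asymptotic variance falls below $\Var(Y)$ for the Laplace law but not for the normal law, and read this as a contrast between heavy and light tails.

\paragraph{The question.}
Which laws behave like the normal in this comparison? For the others, how much is the best member of the family certain to gain at a given sample size? It turns out that tail weight does not decide whether there is a gain. The normal law is the only exception, and the guaranteed gain is determined by $n$ and the distance to normality.

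\paragraph{Contributions.}
The paper establishes:
\begin{enumerate}[label=(\roman*)]
\item a lower bound on the gain of the interpolated family, for all $n\ge3$ and all laws with finite variance;
\item a stability theorem for the Kagan--Linnik--Rao characterisation, with constants independent of $n$;
\item examples showing that both bounds have the correct order for every $n$, so that the family has the same worst-case guarantee as the Pitman estimator, up to constants.
\end{enumerate}

Section~\ref{sec:family} defines the gain and reviews earlier work. Section~\ref{sec:main} states the three theorems. Section~\ref{sec:geometry} explains them through the geometry of the parameter space, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Interpolated Family and Its Gain}
\label{sec:family}

\subsection{Estimating Equation}

We let $(z,h)$ range over $\R\times(0,\infty)$, where the minimiser is unique. Values $|z|\ge1$ are included because the constant-quantile lines of \citet{MDE} pass through them. Given $s,\tau\in\R$ and $\lambda>0$, set
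\begin{equation}\label{eq:line}
h=2/\lambda,\qquad z=1-2\tau-hs .
\end{equation}
The first-order condition for $\hat q=\hat q(z,h)$ is then
\begin{equation}\label{eq:foc}
\hat F(\hat q-)-\tau\ \le\ \frac{s+\bar Y-\hat q}{\lambda}\ \le\ \hat F(\hat q)-\tau .
\end{equation}
When $\E Y=0$ and $\tau=F(s)$, \eqref{eq:line} is the line along which the population target equals $s$.

\subsection{Two Measures of Gain}

Let $\mathcal R=(Y_i-\bar Y)_{i\le n}$. Among translation-equivariant estimators, the least variance is attained by the Pitman estimator $t_n=\bar Y-\E[\bar Y-\E Y\mid\mathcal R]$; see \citet{KYBM}. Define
\[
\Delta_n(F)=1-\inf_{z,h}\frac{\Var\hat q(z,h)}{\Var\bar Y},
\qquad
\DP(F)=1-\frac{\Var t_n}{\Var\bar Y}=\frac{\Var\E[\bar Y\mid\mathcal R]}{\Var\bar Y}.
\]
Each $\hat q(z,h)$ is equivariant and $|\hat q(0,h)-\bar Y|\le1/h$, so $0\le\Delta_n\le\DP$.

Different members of the family have different expectations. In the location model generated by $F$, each becomes unbiased after a constant is subtracted, so comparing variances amounts to comparing mean squared errors. The best pair $(z,h)$ depends on $F$, as does $t_n$.

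\paragraph{Connection to related work.}
The variance comparisons of \citet{MDE}, and those for the quadratic interpolation in \citet{MDEO}, are asymptotic and assume a density. In the same asymptotic setting, normal scores procedures outperform the mean at every non-Gaussian law \citep{CS}, and \citet{FKXS} identify the best convex M-estimator. \citet{Shimizu} bounds the distance to normality by the square root of the excess Fisher information, which is the large-sample counterpart of $\DP$.

For finite samples, the theorem of \citet{KLR} says that $\DP(F)=0$ with $n\ge3$ forces normality. Its stability was studied by \citet{Kagan70} and, with a nuisance scale, by \citet{Zinger}. These papers are the closest to ours, and logarithmic rates in such problems go back to \citet{Sapogov}. We know them only at second hand, and we claim no novelty for a logarithmic bound in terms of $\DP$ at fixed $n$. To our knowledge, the replacement of $\DP$ by the smaller quantity $\Delta_n$ and the sharp joint dependence on $n$ and the gain are new.

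\section{Finite-Sample Efficiency}
\label{sec:main}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The proofs are in the appendices.

\subsection*{Assumptions}

Both gains are invariant under changes of location and scale, so we standardise and assume only:
\begin{itemize}
\item[(A1)] $\E Y=0$ and $\E Y^2=1$;
\item[(A2)] $n\ge3$.
\end{itemize}
Condition (A2) is necessary, since $\E[\bar Y\mid\mathcal R]=0$ for every symmetric law when $n=2$.

Let $\Phi_{\mu,\sigma}$ be the distribution function of $\mathcal N(\mu,\sigma^2)$, and let $\Phi=\Phi_{0,1}$. With $\|\cdot\|_2$ the norm of $L^2(\R)$, the Cram\'er distance to normality and the relevant rate are
\[
d(F)=\inf_{\mu\in\R,\ \sigma>0}\|F-\Phi_{\mu,\sigma}\|_2,
\qquad
r_n(\eps)=\eps+\frac1{\sqrt{n\log(1/\eps)}}\quad(0<\eps\le\tfrac12).
\]

\subsection{Guaranteed Gain of the Interpolated Family}

\begin{theorem}[Small gain forces near-normality]\label{thm:main}
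Under (A1)--(A2), if $\Delta_n(F)\le\eps^2$ for some $0<\eps\le\frac12$, then
\[
d(F)\le C\,r_n(\eps).
\]
If $\eps\le1/n$, the same bound holds for the Kolmogorov distance $\inf_{\mu,\sigma}\|F-\Phi_{\mu,\sigma}\|_\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, works directly with \eqref{eq:foc} and uses no limit theorem.

\begin{corollary}[Guaranteed gain]\label{cor:gain}
Under (A1)--(A2), if $F$ is not Gaussian, then $d=d(F)>0$ and
\[
\Delta_n(F)\ \ge\ c\,\min\bigl\{d^2,\ e^{-C/(nd^2)}\bigr\}.
\]
In particular, some $\hat q(z,h)$ has strictly smaller variance than $\bar Y$.
\end{corollary}

Indeed, $d>0$ because a nondegenerate weak limit of normal laws is normal. Theorem~\ref{thm:main} with $\eps\to0$ then gives $\Delta_n>0$. If $\Delta_n\le\frac14$, take $\eps=\sqrt{\Delta_n}$ and note that one of the two terms of $Cr_n(\eps)$ is at least $d/2$. If $\Delta_n>\frac14$ there is nothing to prove.

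\subsection{Stability of the Kagan--Linnik--Rao Characterisation}

Theorem~\ref{thm:main} leaves the variance of the approximating normal law free. Under the stronger hypothesis on the Pitman gain, it can be taken equal to the variance of $F$.

\begin{theorem}[Stability with matched variance]\label{thm:pitman}
Under (A1)--(A2), if $\DP(F)\le\eps^2$ for some $0<\eps\le\frac12$, then $\|F-\Phi\|_2\le Cr_n(\eps)$. If $\eps\le1/n$, then also $\|F-\Phi\|_\infty\le Cr_n(\eps)$.
\end{theorem}

See Appendix~\ref{app:pitman} for the proof.

\subsection{Extremal Distributions}

\begin{theorem}[Sharpness]\label{thm:sharp}
For all $n\ge3$ and $0<\eps\le\frac12$ there is a symmetric law $F$ satisfying (A1), with all moments finite, such that
\[
\Delta_n(F)\le\DP(F)\le\eps^2,
\qquad
\inf_{\mu,\sigma}\|F-\Phi_{\mu,\sigma}\|_p\ge c\,r_n(\eps)\quad(p=2,\infty).
\]
\end{theorem}

The examples, given in Appendix~\ref{app:sharp}, are a smooth perturbation of the normal law and a discrete Gaussian law on a fine lattice.

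\medskip
\noindent\textbf{Remark.}
Theorems~\ref{thm:main} and~\ref{thm:sharp} give, uniformly in $n$ and $\eps$,
\[
\sup\{d(F):\Delta_n(F)\le\eps^2\}\ \asymp\ \sup\{d(F):\DP(F)\le\eps^2\}\ \asymp\ r_n(\eps).
\]
This is a comparison of worst cases. For an individual law, the Pitman estimator may gain much more than the interpolated family.

\section{Parameter Geometry}
\label{sec:geometry}

\subsection{Lines on Which the Mean Is Improved}

Put $\rho(s)=\E[Y;\,Y>s]$. Under (A1), this is a probability density, that of the zero-bias transform of \citet{GR}. Suppose for this subsection that $F$ has a density $f$ that is continuous and positive near $s$. On the line \eqref{eq:line} with $\tau=F(s)$, the asymptotic variance found by \citet{MDE} can be written
\[
v(\tau,h)=\frac{4\tau(1-\tau)+4h\rho(s)+h^2}{(2f(s)+h)^2}
=1-\frac{4\,(f(s)-\rho(s))}{h}+O(h^{-2}).
\]
The far end of the line therefore beats the mean whenever $f(s)>\rho(s)$. Both functions integrate to one, and they coincide only for the normal law. A loss on some lines must thus be offset by a gain on others.

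For example, the uniform law on $[-\sqrt3,\sqrt3]$ has $\rho(s)/f(s)=(3-s^2)/2$. Although it has no tails at all, every line with $1<|s|<\sqrt3$ yields a gain.

\subsection{Passage to Finite Samples}

For finite $n$ and arbitrary $F$, the role of $f-\rho$ is taken by
\begin{equation}\label{eq:G}
G(s)=n\,\E\bigl[\bar Y\,\hat F(s+\bar Y)\bigr].
\end{equation}
Because $h$ is positive, a small gain only bounds $G$ from above. The proof chooses $h$ separately on each dyadic range of $s$, and then uses the balance between gains and losses to bound $|G|$. This yields an approximate form of the equation for the characteristic function used by \citet{KLR}.

The shift by $\bar Y$ in \eqref{eq:G} blurs details of $F$ finer than $n^{-1/2}$. This explains the exponential term in Corollary~\ref{cor:gain}.

\section{Conclusion}
\label{sec:conclusion}

The normal law is the only one for which no interpolated quantile estimator improves on the sample mean. At distance $d$ from normality, the guaranteed gain is of order $d^2$ in large samples and exponentially small in $1/(nd^2)$ in small ones. No equivariant estimator offers a better guarantee, apart from the constants.

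We have not optimised those constants, and we have not treated data-driven choices of $(z,h)$. In Kolmogorov distance, the exact order for $\eps>1/n$ is left open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}: Guaranteed Gain}
\label{app:main}

The argument has four stages:
\begin{itemize}
\item a small gain prevents $F$ from concentrating;
\item it then forces $G$ to be small in a weighted $L^1$ norm;
\item this gives an approximate differential equation for the characteristic function;
\item solving the equation bounds the distance to a normal law.
\end{itemize}

\subsection*{Preliminaries}

Both distances from $F$ to $\Phi$ are at most $2$, so we may assume $\eps\le\eps_0$ for a small absolute constant $\eps_0$. Write
\[
L=\log(1/\eps),\quad N=n-1,\quad \delta=n^{-1/2},\quad S=n\bar Y,\quad D=\|\hat F-F\|_\infty,\quad \phi(t)=\E e^{itY}.
\]
The hypothesis implies that, for every member $\hat q$ of the family and every constant $s$,
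\begin{equation}\label{eq:hyp}
n\,\E(\hat q-s)^2\ge1-\eps^2 .
\end{equation}

We use three classical inequalities. The first is from \citet{Massart}, and the other two can be found in \citet{Petrov}.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW):} $P(D>x)\le2e^{-2nx^2}$, and hence $n\E D^2\le1$.
\item \emph{Kolmogorov--Rogozin:} with $Q(X;l)=\sup_xP(x\le X\le x+l)$ and $l'\ge l>0$,
\[
Q(S;l')\le\frac{C\,l'}{l\sqrt{n(1-Q(Y;l))}}.
\]
\item \emph{Esseen:} $\|F-\Phi_{0,\sigma}\|_\infty\le C\int_{-T}^T|\phi(t)-e^{-\sigma^2t^2/2}|\,|t|^{-1}dt+C/(\sigma T)$ for all $T>0$.
\end{itemize}

\subsection*{Bounds on Concentration}

\begin{lemma}\label{lem:conc}
There are absolute constants $\eta\in(0,\frac14)$ and $K$ such that
\begin{enumerate}[label=(\alph*)]
\item $Q(Y;2\eta)\le1-\eta$;
\item $P(Y\in J)\le K(|J|+\delta)$ for every interval $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
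(a) Take $z=1-(2k-1)/n$ with $1\le k\le n$. Then $\hat q(z,h)$ lies in $[Y_{(1)},Y_{(n)}]$, and it equals the order statistic $Y_{(k)}$ once $h|Y_{(k)}-\bar Y|\le1/n$. Dominated convergence as $h\downarrow0$ gives $n\Var Y_{(k)}\ge1-\eps^2\ge\frac34$.

Suppose that $P(|Y-y_0|>\eta)<\eta$ for some $y_0$. Chebyshev's inequality gives $|y_0|\le2$, so $\E(Y-y_0)^2\le5$. Let
\[
Y^\circ_k=y_0-\eta+\int_{y_0-\eta}^{y_0+\eta}\ind\{n\hat F(x)<k\}\,dx
\]
be $Y_{(k)}$ clipped to $[y_0-\eta,y_0+\eta]$. By Hoeffding's inequality, the indicator has standard deviation at most $e^{-(k-nF(x))^2/n}$. The sum of these bounds over $k$ is at most $3\sqrt n$.

Put $k_0=\max(2,\lceil n/4\rceil)$. There are at least $n/3$ indices with $k_0\le k\le n+1-k_0$. By Minkowski's inequality, one of them satisfies $\sqrt{n\Var Y_k^\circ}\le18\eta$. For this $k$ and $x\ge\eta$,
\[
P(|Y_{(k)}-y_0|>x)\le2^nP(|Y-y_0|>x)^{k_0}\le(2\eta^{1/8})^nP(|Y-y_0|>x),
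\]
because $k_0-1\ge n/8$. Hence $\E(Y_{(k)}-Y^\circ_k)^2\le5(2\eta^{1/8})^n$. For small $\eta$ we obtain $n\Var Y_{(k)}\le\frac14$, whatever $n$ is. This is a contradiction.

(b) By (a) and the Kolmogorov--Rogozin inequality, there are absolute $b\in(0,1]$ and $n_0$ such that $X=\sqrt n|\bar Y|$ satisfies $P(X\le b)\le\frac12$ for $n\ge n_0$. For $n<n_0$ the claim holds with $K=\sqrt{n_0}$, so let $n\ge n_0$.

Suppose that $[s_-,s_+]=[s-b\delta/2,s+b\delta/2]$ has probability at least $16\delta/b$. In \eqref{eq:foc} take $\lambda=b^2/16$, and let $\tau$ be the midpoint of $F(s_--)$ and $F(s_+)$. If $\hat q>s_+$, then
\[
s+\bar Y-\hat q\ \ge\ \lambda(\hat F(s_+)-\tau)\ \ge\ b\delta/2-\lambda D .
\]
The case $\hat q<s_-$ is symmetric. Therefore
\[
\sqrt n\,|\hat q-s|\le\max(b/2,\,X-b/2)+\lambda\sqrt n\,D .
\]
The square of the maximum is at most $X^2+b^2/4$ when $X\le b$, and at most $X^2-3b^2/4$ otherwise. Its expectation is thus at most $1-b^2/4$. It follows that
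\[
\sqrt{n\E(\hat q-s)^2}\le1-b^2/8+b^2/16,
\]
which contradicts \eqref{eq:hyp} if $\eps_0<b/4$. Covering $J$ by intervals of length $b\delta$ proves (b).
\end{proof}

\subsection*{One-Sided Bounds on Dyadic Ranges}

For $R\ge1$ define
\[
\alpha(R)=R\,\E\bigl[|Y|;\,|Y|>R/4\bigr]+nR\,\E\bigl[|\bar Y|;\,|\bar Y|>R/4\bigr].
\]
By (A1), $\alpha(R)\le8$.

\begin{lemma}\label{lem:block}
The positive part of $G$ satisfies $\int_{-1}^1G_+\le C\eps$ and, for $R\ge1$,
\[
\int_{R\le|s|\le2R}G_+(s)\,ds\le C\eps\bigl(\eps+\alpha(R)^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Take $\tau=F(s)$ in \eqref{eq:foc} and put
\[
V(s)=\hat F(s+\bar Y)-F(s),\qquad V_\lambda(s)=(s+\bar Y-\hat q)/\lambda,\qquad M=\sup_s|V(s)|.
\]
Then $G=n\E[\bar YV]$. Lemma~\ref{lem:conc} gives $M\le\min\{1,D+K(|\bar Y|+\delta)\}$, so $n\E M^2\le C$ and $n\E[|\bar Y|M]\le C$.

If $V_\lambda>0$, then $\hat q<s+\bar Y$ and \eqref{eq:foc} gives $V_\lambda\le V$. If $V_\lambda<0$, it gives $V_\lambda\ge V$. Thus $|V_\lambda|\le|V|$. Substituting $\hat q-s=\bar Y-\lambda V_\lambda$ into \eqref{eq:hyp} yields
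\begin{equation}\label{eq:basic}
G_+(s)\le\frac{\eps^2}{2\lambda}+\frac\lambda2\,n\E V(s)^2+n\E\bigl[|\bar Y|\,|V(s)-V_\lambda(s)|\bigr].
\end{equation}
Both $F(s)+V$ and $F(s)+V_\lambda$ lie between $\hat F((s+\bar Y-\lambda M)-)$ and $\hat F(s+\bar Y+\lambda M)$. Their difference is at most the proportion of observations within $\lambda M$ of $s+\bar Y$. So, for any Borel set $I$,
\begin{equation}\label{eq:count}
\int_I|V-V_\lambda|\le2\lambda M\cdot\frac1n\#\{i:\operatorname{dist}(Y_i-\bar Y,I)\le\lambda\}.
\end{equation}
Taking $I=[-1,1]$ and $\lambda=\eps$ proves the first claim.

Now let $I=\{R\le|s|\le2R\}$ and $\lambda\le R/4$. Write $\alpha=\alpha(R)$ and $\mathcal E=\{|\bar Y|\le R/4\}$. Put $p=P(|Y|\ge R/2)$, so that $p\le2\alpha/R^2$, and let $\hat p$ be its empirical version.

We first show that $\xi=\sup_{|x|\ge3R/4}|\hat F(x)-F(x)|$ satisfies $n\E\xi^2\le4p$. Let $\nu$ be the number of observations in $[R/2,\infty)$, and let $D'$ be their Kolmogorov distance from the conditional law on that set. For $x\ge3R/4$,
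\[
n|\hat F(x)-F(x)|\le\nu D'+|\nu-\E\nu|.
\]
Each term on the right has second moment at most $\E\nu$, the first by DKW given $\nu$. Adding the analogous bound for the left tail gives $n\E\xi^2\le4p$.

On $\mathcal E$ and for $s\in I$, we have $|V(s)|\le\xi+|F(s+\bar Y)-F(s)|$. The last term is at most $K(|\bar Y|+\delta)$, and by Fubini's theorem its integral over $I$ is at most $|\bar Y|p$. Off $\mathcal E$ we use $|V|\le1$. Hence
\[
n\E\int_IV^2\le16Rp+4Kp+2Rn\,P(\mathcal E^c)\le C\alpha/R .
\]
On $\mathcal E$ the proportion in \eqref{eq:count} is at most $\hat p$, and $M\hat p\le Mp+|\hat p-p|$. Hence
\[
n\E\Bigl[|\bar Y|\int_I|V-V_\lambda|\Bigr]\le2\lambda\bigl(Cp+\sqrt p+n\E[|\bar Y|;\mathcal E^c]\bigr)\le C\lambda\sqrt\alpha/R .
\]
With $\lambda=\theta R$, integration of \eqref{eq:basic} gives $\int_IG_+\le\eps^2/\theta+C\theta\sqrt\alpha$. Choose $\theta=\frac14\eps/(\eps+\alpha^{1/4})$.
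\end{proof}

\subsection*{From One-Sided to Two-Sided Bounds}

Let $Y^*$ have density $\rho$ and be independent of the sample. By Fubini's theorem, $\E[Yg(Y)]=\E g'(Y^*)$ for Lipschitz $g$. The density $\rho$ is bounded and nonincreasing in $|x|$ on each half-line. The density of $|Y^*|$ is $\ell(x)=\E[|Y|;\,|Y|>x]$.

Put $a=N/n$ and write
\[
Y_1-\bar Y=aY_1+A_1=-Y_2/n+A_2 .
\]
Here $A_i$ is independent of $Y_i$ and $\E A_i^2\le1$. Apply the zero-bias identity to each term of $S$. For $g$ with bounded continuous derivative $w$, this gives
\begin{equation}\label{eq:zb}
-\E[S\,g(Y_1-\bar Y)]=a\bigl\{\E w(A_2-Y^*/n)-\E w(A_1+aY^*)\bigr\}.
\end{equation}
By exchangeability, $G(s)=\E[S;\,Y_1-\bar Y\le s]$. So the left side of \eqref{eq:zb} equals $\int wG$ whenever $w$ is also integrable.

\begin{lemma}\label{lem:two}
Let $w_R(s)=e^{-|s|/R}$ and $R_0=\eps^{-3}$. Then
\[
\int w_{R_0}|G|\le C\eps,
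\qquad
x\ell(x)\le C(\eps+1/x)\quad(1\le x\le nR_0).
\]
\end{lemma}

\begin{proof}
Let $R\ge1$. Since $w_R$ is $(1/R)$-Lipschitz, \eqref{eq:zb} gives
\begin{equation}\label{eq:flux}
\int w_RG\ge a\beta(R)-\frac2R,
\qquad
\beta(R)=\E\Bigl[e^{-|Y^*|/(nR)}\bigl(1-e^{-(n-2)|Y^*|/(nR)}\bigr)\Bigr]\ge0 .
\end{equation}
Because $n\ge3$, we have $(n-2)/n\ge\frac13$, and so
\begin{equation}\label{eq:window}
P(R/16\le|Y^*|\le nR)\le C\beta(R).
\end{equation}

We next bound $\alpha$ by $\beta$. Since $\ell$ is nonincreasing, the first term of $\alpha(R)$ is at most $8P(R/8\le|Y^*|\le R/4)$. Also $n\E[\bar Yg(\bar Y)]=\E g'(Y^*/n-A_1)$, so $|Y^*/n-A_1|$ has the nonincreasing density $n\E[|\bar Y|;\,|\bar Y|>x]$. The second term of $\alpha(R)$ is therefore at most
\[
8P\bigl(R/8\le|Y^*/n-A_1|\le R/4\bigr)\le8P\bigl(R/16\le|Y^*|/n\le R\bigr)+8P(|A_1|>R/16).
\]
By \eqref{eq:window}, $\alpha(R)\le C(\beta(R)+R^{-2})$.

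Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:sum}
\int w_RG_+\le C\eps\Bigl(1+\sum_{k\ge0}e^{-2^k/R}\bigl(\eps+\alpha(2^k)^{1/4}\bigr)\Bigr).
\end{equation}
We use this twice. With $\alpha\le8$, the right side is at most $C\eps\log(eR)$. Then \eqref{eq:flux} bounds $\beta$, and we obtain $\alpha(2^k)\le C(\eps(k+1)+2^{-k})$. Inserting this improved bound into \eqref{eq:sum} gives, for $1\le R\le R_0$,
\[
\int w_RG_+\le C\eps\bigl(1+\eps^{1/4}L^{5/4}\bigr)\le C\eps .
\]
The first claim follows from $|G|=2G_+-G$ and \eqref{eq:flux}. We also get $\beta(R)\le C(\eps+1/R)$ for $R\le R_0$. Since $x\ell(x)\le2P(x/2\le|Y^*|\le x)$, the second claim follows from \eqref{eq:window} with $R=\min(x,R_0)$.
\end{proof}

\subsection*{An Equation for the Characteristic Function}

\begin{lemma}\label{lem:cf}
For all real $t$,
\[
\bigl|\phi'(t)\phi(-t/N)^N+N\phi(t)\phi'(-t/N)\phi(-t/N)^{N-1}\bigr|\le C(\eps|t|+\eps^3).
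\]
\end{lemma}

\begin{proof}
The left side equals $|\Gamma(t/a)|$, where $\Gamma(t)=\E[Se^{it(Y_1-\bar Y)}]$. Apply \eqref{eq:zb} with $g(s)=e^{its}$, and split
\[
g'(s)=ite^{its}w(s)+ite^{its}(1-w(s)),\qquad w=w_{R_0}.
\]
By Lemma~\ref{lem:two}, the first part contributes at most $C\eps|t|$.

The second part gives two terms of the form $t\,\E[e^{it(A+Z)}(1-w(A+Z))]$, where $Z$ is a nonzero multiple of $Y^*$, $A$ is independent of $Z$, and $\E|A|\le1$. Replacing $w(A+Z)$ by $w(Z)$ costs at most $\eps^3|t|$. What remains is at most $|t\,\E[e^{itZ}(1-w(Z))]|$, which is bounded by the total variation of $(1-w)\rho_Z$, with $\rho_Z$ the density of $Z$. This density is monotone on each half-line. Integration by parts on each half-line bounds the variation by
\[
\int(1-w)\,|d\rho_Z|+\int|w'|\rho_Z=2\int|w'|\rho_Z\le2\eps^3 .\qedhere
\]
\end{proof}

Let $j$ be the least positive integer with $\Lambda:=N^j\ge\eps^{-2}$, and put
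\[
\eps'=j\eps\le CL\eps,\qquad\sigma^2=P(|Y^*|\le\Lambda),\qquad\gamma(t)=e^{-\sigma^2t^2/2},\qquad\chi=\phi-\gamma .
\]
Lemma~\ref{lem:conc}(a) gives $\sigma^2\ge\eta\,\ell(\eta)\ge\eta^3$. Where $\phi\ne0$, define
\[
\kappa(u)=\frac{\phi'(u)}{\phi(u)}+\sigma^2u=\frac{\chi'(u)+\sigma^2u\chi(u)}{\phi(u)},
\qquad\zeta(t)=N\kappa(-t/N).
\]
The function $|\kappa|$ is even. Whenever $\phi(t/N)\ne0$, Lemma~\ref{lem:cf} reads
\begin{equation}\label{eq:ode}
\phi'(t)+(\sigma^2t+\zeta(t))\phi(t)=\omega(t),
\qquad
|\omega(t)|\le C(\eps|t|+\eps^3)\,|\phi(t/N)|^{-N}.
\end{equation}
We shall use repeatedly that $|\phi(u)|\ge1-u^2/2\ge e^{-u^2}$ for $|u|\le1$.

\begin{lemma}\label{lem:zeta}
There is an absolute $C_1$ such that $|\zeta(t)|\le C_1\eps'(1+t^2)$ for $|t|\le N$.
\end{lemma}

\begin{proof}
Since $\eps^{-2}\le\Lambda\le nR_0$, Lemma~\ref{lem:two} gives $\ell(\Lambda)\le C\eps/\Lambda$ and $\int_0^\Lambda x\ell(x)\,dx\le C\eps\Lambda$. Splitting at $|Y^*|=\Lambda$ and using the monotonicity of $\rho$ in the tails,
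\[
|\E e^{iuY^*}-\sigma^2|\le|u|\int_0^\Lambda x\ell(x)\,dx+\frac{2\ell(\Lambda)}{|u|}.
\]
Now $\phi'(u)=-u\,\E e^{iuY^*}$, so
\[
\kappa(u)\phi(u)=-u\bigl(\E e^{iuY^*}-\sigma^2\bigr)+\sigma^2u(\phi(u)-1).
\]
Therefore $|\kappa(u)|\le C\eps(\Lambda u^2+1/\Lambda)$ for $|u|\le1$. In particular, $N^j|\kappa(t/N^j)|\le C\eps(1+t^2)$ for $|t|\le N$.

For $|u|\le1$, dividing \eqref{eq:ode} by $\phi(u)$ gives $|\kappa(u)+N\kappa(-u/N)|\le C(\eps|u|+\eps^3)$. For $|t|\le N$ and $1\le i<j$ we have $N^i<\eps^{-2}$, and so
\[
N^i|\kappa(t/N^i)|\le N^{i+1}|\kappa(t/N^{i+1})|+C\eps(|t|+1).
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection*{Solving the Equation}

\begin{lemma}\label{lem:solve}
There are absolute constants $B$ and $c_0$, with $(B+1)c_0^2\le\frac18$, such that
\[
|\chi(t)|\le C\eps'\min(|t|,1)\,e^{(B+1)t^2/N}
\qquad\text{for }|t|\le T_0:=c_0\min\bigl(1/\eps',\sqrt{NL}\bigr).
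\]
\end{lemma}

\begin{proof}
We choose $B$ first, then $c_0$ with $C_1c_0\le\eta^3/2$ and $(B+1)c_0^2\le\frac18$, and then $\eps_0$. The constants $C$ within this proof depend on neither $B$ nor $c_0$. By symmetry it suffices to treat $t\ge0$.

\emph{Frequencies up to $N$.} Let $t\le\min(N,T_0)$. By \eqref{eq:ode},
\[
\chi'+(\sigma^2t+\zeta)\chi=\omega-\zeta\gamma,\qquad\chi(0)=0 .
\]
Lemma~\ref{lem:zeta} gives $|\zeta(t)|\le C_1\eps'+\sigma^2t/2$, and $C_1\eps'T_0\le1$. Moreover $|\omega-\zeta\gamma|\le C\eps'(1+t)e^{t^2/N}$. Variation of constants yields
\[
|\chi(t)|\le C\eps'e^{t^2/N}\int_0^t(1+u)e^{-\sigma^2(t^2-u^2)/4}\,du\le C\eps'\min(t,1)\,e^{t^2/N}.
\]
The equation then gives $|\chi'(t)|\le C\eps'(1+t)e^{t^2/N}$.

\emph{Frequencies beyond $N$.} Put $\Theta(T)=\sup_{|t|\le T}(|\chi(t)|+|\chi'(t)|)$. We prove
\begin{equation}\label{eq:ind}
\Theta(T)\le B\eps'Te^{BT^2/N}\qquad(1\le T\le T_0)
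\end{equation}
by induction over the ranges $N^i<T\le N^{i+1}$. For $T\le N$ it holds by the first step if $B$ is large.

Let $N<T\le T_0$ and $x=T^2/N$, so that $2\le N<T<x\le c_0^2L$. The induction hypothesis gives
\[
\Theta(T/N)\le B\eps'xe^{Bx/4}\le CBL^2\eps^{7/8}e^{-x}\le\tfrac12e^{-x},
\]
provided $\eps_0$ is small. Hence $|\phi(u)|\ge\frac12e^{-x/(2N)}$ for $|u|\le T/N$. For $|t|\le T$ it follows that
\[
|\omega(t)|\le C\eps T\,2^Ne^{x/2}\le C\eps Te^{2x},
\qquad
|\zeta(t)|\le4Te^x\,\Theta(T/N).
\]
Write \eqref{eq:ode} as $\chi'+\sigma^2t\chi=\omega-\zeta\phi$ and integrate. This gives
\[
\Theta(T)\le CT^2\sup_{|t|\le T}(|\omega|+|\zeta|)\le CT^3e^{2x}\bigl(\eps+\Theta(T/N)\bigr)\le B\eps'T\cdot Cx^3e^{(2+B/4)x}.
\]
For large $B$, the last factor is at most $e^{Bx}$ for all $x\ge2$. This proves \eqref{eq:ind}. The lemma follows because $t\le e^{t^2/N}$ for $t>N$.
\end{proof}

\subsection*{Fourier Inversion}

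Write $T=T_0$. By Plancherel's theorem, $2\pi\|F-\Phi_{0,\sigma}\|_2^2=\int|\chi(t)|^2t^{-2}dt$. Let $J$ be the part of this integral over $[-T,T]$. Since $e^{(B+1)T^2/N}\le\eps^{-1/8}$, Lemma~\ref{lem:solve} and a split at $|t|=\sqrt N$ give
\[
J\le C\eps'^2\bigl(1+N^{-1/2}\eps^{-1/4}\bigr).
\]

For higher frequencies we use Wiener's positivity argument. The function $|\phi|^2$ is a characteristic function, and the triangular kernel has a nonnegative Fourier transform. So, for every $u$,
\[
\int\Bigl(1-\frac{|t-u|}T\Bigr)_+|\phi(t)|^2dt\le\int\Bigl(1-\frac{|t|}T\Bigr)_+|\phi(t)|^2dt\le2\int\gamma^2+2T^2J .
\]
The integral of $|\phi|^2$ over any interval of length $T$ is thus at most $C(1+T^2J)$. Summing over such intervals gives $\int_{|t|>T}|\chi|^2t^{-2}dt\le C(T^{-2}+J)$. Therefore
\[
\|F-\Phi_{0,\sigma}\|_2\le C\bigl(\sqrt J+1/T\bigr)\le C\bigl(\eps'+\eps'N^{-1/4}\eps^{-1/8}+(NL)^{-1/2}\bigr).
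\]
If $\eps\ge1/N$, then $j\le2$ and the first two terms are at most $C\eps$. If $\eps<1/N$, they are at most
\[
CL^2\eps^{7/8}\le CN^{-1/2}L^2\eps^{3/8}\le C(NL)^{-1/2}.
\]
In both cases $\|F-\Phi_{0,\sigma}\|_2\le Cr_n(\eps)$.

Finally, let $\eps\le1/n$. Since $T\le1/\eps$, Esseen's inequality and Lemma~\ref{lem:solve} give
\[
\|F-\Phi_{0,\sigma}\|_\infty\le CL^2\eps^{7/8}+C/T\le Cr_n(\eps).
\]
Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pitman}: Matched Variance}
\label{app:pitman}

Again we may assume $\eps\le\eps_0$. Since $\Delta_n\le\DP$, Appendix~\ref{app:main} applies. In both norms, $\|\Phi_{0,\sigma}-\Phi\|\le C(1-\sigma^2)$ for $\eta^3\le\sigma^2\le1$. It remains to prove $1-\sigma^2\le C\eps$.

Let $g(x)=\sgn(x)(|x|-\Lambda)_+$, so that $\E[Yg(Y)]=P(|Y^*|>\Lambda)=1-\sigma^2$. Let $U_i$ be the median of $Y_i,Y_{i+1},Y_{i+2}$, with indices taken modulo $n$. Put
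\[
W_i=g(Y_i-U_i),\qquad W=\frac1n\sum_{i=1}^nW_i .
\]
Each $W_i$ is independent of all but at most five of the $W_k$, and $\E W_i^2\le C$. Thus $\Var W\le C/n$. As $W$ is a function of $\mathcal R$,
\[
|\E[SW]|=n\bigl|\operatorname{Cov}(\E[\bar Y\mid\mathcal R],W)\bigr|\le\sqrt{n\,\DP\Var W}\le C\eps .
\]

By symmetry and independence, $\E[SW]=\E[(Y_1+Y_2+Y_3)W_1]$. Replacing $W_1$ by $g(Y_1)$ turns this expectation into $1-\sigma^2$. To bound the error, let $\mathcal A=\{\max_{i\le3}|Y_i|>\Lambda/2\}$. Then
\[
|W_1-g(Y_1)|\le|U_1|\ind_{\mathcal A},\qquad P(\mathcal A)\le12\Lambda^{-2},\qquad P(|U_1|>x)\le3x^{-4}.
\]
Consequently,
\[
\E(W_1-g(Y_1))^2\le\int_0^\infty2x\min(3x^{-4},12\Lambda^{-2})\,dx\le15/\Lambda\le15\eps^2 .
\]
The Cauchy--Schwarz inequality now gives $1-\sigma^2\le C\eps$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}: Extremal Distributions}
\label{app:sharp}

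It suffices to treat $\eps$ below a small absolute constant $\eps_1$, because the example for $\eps_1$ also serves for larger $\eps$. We give one law for each term of $r_n(\eps)$, and use the one whose term is larger. Below, $\|\cdot\|$ denotes either norm.

\subsection*{A Smooth Perturbation}

Fix a nonzero, even, smooth, compactly supported function $u$ with $\int u\,d\Phi=\int x^2u\,d\Phi=0$. For small $\theta>0$, the function $f_\theta=(1+\theta u)\Phi'$ is a symmetric density satisfying (A1). Its Fisher information $I_\theta$ obeys
\[
I_\theta-1=\int\Bigl(\frac{f_\theta'}{f_\theta}+x\Bigr)^2f_\theta=\theta^2\int\frac{u'^2}{1+\theta u}\,d\Phi\le C\theta^2 .
\]
The Cram\'er--Rao inequality gives $\DP\le1-1/I_\theta\le C\theta^2$ for every $n$.

The distribution function is $\Phi+\theta H$, where $H$ is nonzero and compactly supported. Suppose that $\|\Phi+\theta H-\Phi_{\mu,\sigma}\|=o(\theta)$ along a sequence $\theta\to0$, with $(\mu,\sigma)$ depending on $\theta$. Then $(\mu,\sigma)\to(0,1)$. At that point, the map $(\mu,\sigma)\mapsto\Phi_{\mu,\sigma}-\Phi$ is differentiable in norm, with injective derivative. Hence $H$ lies in the span of $\Phi'(x)$ and $x\Phi'(x)$, which is impossible.

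The distance to the normal family is therefore at least $c\theta$ for small $\theta$. Take $\theta$ to be a small constant multiple of $\eps$.

\subsection*{A Discrete Gaussian Law}

Put $L=\log(1/\eps)$ and $\nu=(nL)^{-1/2}$. Let $Y$ take the values $y\in\nu\mathbb Z$ with probabilities proportional to $e^{-y^2/2}$. As $\nu\to0$, this law tends to $\Phi$ and its variance tends to one.

Given $\mathcal R$, the mean $\bar Y$ ranges over a coset $x+\nu\mathbb Z$, with weight proportional to $e^{-ny^2/2}$ at $y$. Thus $\E[\bar Y\mid\mathcal R]=-\vartheta'(x)/(n\vartheta(x))$, where Poisson summation gives
\[
\vartheta(x)=\sum_{k\in\mathbb Z}e^{-n(x+k\nu)^2/2}\ \propto\ 1+2\sum_{k\ge1}\eps^{2\pi^2k^2}\cos(2\pi kx/\nu).
\]
It follows that $|\E[\bar Y\mid\mathcal R]|\le C\eps^{2\pi^2}/(n\nu)$. Hence $\DP\le CL\eps^{4\pi^2}\le\eps^2$ for small $\eps$.

Let $F$ be the standardised version of this law, which has the same gain. For small $\eps_1$ it is close to $\Phi$ in both norms. Normal laws with parameters outside a fixed small neighbourhood of $(0,1)$ are then at distance at least $c$ from $F$.

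The remaining normal laws have density at least $c$ on $[-1,1]$. That interval contains at least $c/\nu$ disjoint intervals of length $\nu/2$ on which $F$ is constant. On each of them, $|F-\Phi_{\mu,\sigma}|$ has supremum at least $c\nu$, and its square has integral at least $c\nu^3$. Both distances are therefore at least $c\nu=c(nL)^{-1/2}$.\hfill$\square$

\end{document}
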